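\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{Polynomial Closure Bounds for the Threshold Dimension\\ and the Erd\H{o}s--Hajnal Exponent of VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combining two classes of boolean functions of threshold dimension $t$ can produce a class of threshold dimension $2^{\Omega(t)}$. We show that this blow-up is governed by the VC dimension. If $k$ classes have threshold dimension at most $t$ and VC dimension at most $d$, then every aggregation of them has threshold dimension at most $t^{O(kd\log k)}$. Already the $k$-wise OR can reach $(t/d)^{\Omega(kd)}$. For every fixed rule that depends on at least two inputs, the worst case is therefore $t^{\Theta(d)}$ once $t$ is large compared with $d$.

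The upper bound follows from a Ramsey theorem for matrices of bounded VC dimension. The same theorem shows that every $n$-vertex graph of VC dimension $d$ has a clique or an independent set of size $n^{\Omega(1/d)}$. This is the optimal order of the exponent in the Erd\H{o}s--Hajnal theorem of Nguyen, Scott, and Seymour. Our main tool is a Sauer--Shelah--Perles Lemma for adaptive queries whose answers are delayed.
\end{abstract}

\section{Introduction}

This paper asks how long an order can be created by combining a few hypothesis classes, none of which contains a long order of its own.

\paragraph{Closure Properties for the Threshold Dimension.}
A class $\cH\subseteq\{0,1\}^X$ \emph{threshold-shatters} $x_1,\ldots,x_n$ if it contains functions $h_1,\ldots,h_n$ with $h_p(x_q)=1$ exactly when $p\le q$. The largest such $n$ is the \emph{threshold dimension} $T(\cH)$. It is finite exactly when the Littlestone dimension is finite~\cite{Shelah,Hodges}, and it is the parameter through which private learnability was shown to imply online learnability~\cite{ALMM}.

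For a rule $G:\{0,1\}^k\to\{0,1\}$, let $G(\cH_1,\ldots,\cH_k)$ consist of the functions $x\mapsto G(h_1(x),\ldots,h_k(x))$ with $h_i\in\cH_i$. This operation multiplies the VC dimension~\cite{Dudley} and the Littlestone dimension~\cite{GGKM} by at most $O(k\log k)$. The threshold dimension behaves much worse. Alon, Beimel, Moran, and Stemmer~\cite{ABMS} proved that it stays finite, but that the OR of two classes of threshold dimension $t$ can have threshold dimension $2^{\Omega(t)}$. Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM} then placed the worst case for $k$ classes between $2^{\Omega(kt)}$ and $2^{O(kt\log k)}$.

These lower bounds divide the ones of a triangular matrix between two classes by fair coin tosses. The resulting classes have VC dimension $\Theta(t)$, which is as large as possible, since $\VC(\cH)\le T(\cH)$. Many familiar classes, such as intervals, boxes, or low-dimensional halfspaces over a large grid, are at the other extreme: their VC dimension is far smaller than their threshold dimension. This suggests the following question.

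\begin{question}\label{q:main}
Is the exponential blow-up caused by the threshold dimension or by the VC dimension? That is, how large can $T(G(\cH_1,\ldots,\cH_k))$ be if $T(\cH_i)\le t$ and $\VC(\cH_i)\le d$ for all $i$?
\end{question}

\paragraph{Ramsey Theory for VC Classes.}
The upper bounds of~\cite{ABMS,GGKM} rely on Ramsey's theorem, so Question~\ref{q:main} is related to the Erd\H{o}s--Hajnal problem~\cite{EH} for graphs of bounded VC dimension. (The VC dimension of a graph is that of its family of neighborhoods.) Malliaris and Shelah~\cite{MS} found cliques or independent sets of polynomial size in graphs of bounded \emph{threshold} dimension. For bounded VC dimension, Fox, Pach, and Suk~\cite{FPS} obtained size $e^{(\log n)^{1-o(1)}}$, and Nguyen, Scott, and Seymour~\cite{NSS} obtained size $n^{c(d)}$ for some $c(d)>0$. Sparse random graphs show that $c(d)=O(1/d)$~\cite{FPS}, while the lower bounds on $c(d)$ that we are aware of decay at least exponentially in $d$. The recent preprint~\cite{SST} treats a related problem about identity, co-identity, and threshold submatrices of a single class, and like us it works with a product of pattern sizes.

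One can apply~\cite{NSS} successively to the $2k$ bits of the coloring used in~\cite{ABMS}. For fixed $k$ and $d$ this already gives a bound that is polynomial in $t$. However, the graphs that arise involve the dual classes, whose VC dimension may be exponential in $d$, and the resulting exponent is $c(2^{O(d)})^{-2k}$. Even the best possible $c(\cdot)$ would give only $t^{2^{O(kd)}}$ in this way. We show that the true exponent is nearly linear in $kd$.

\paragraph{Organization.}
Section~\ref{sec:main} states the results and outlines the proofs, and Section~\ref{sec:prelim} lists the standard facts that we use. Section~\ref{sec:delay} proves the counting lemma for delayed queries, and Section~\ref{sec:ramsey} uses it to prove the Ramsey theorem. The closure bounds are proved in Section~\ref{sec:closure}, which needs only the statement of that theorem.

\section{Main Results and Techniques}\label{sec:main}

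Throughout, $d\geq 1$ is an integer, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

\begin{theorem}[A Polynomial Closure Theorem]\label{thm:closure}
Let $G:\{0,1\}^k\to\{0,1\}$, and let $\cH_1,\ldots,\cH_k\subseteq\{0,1\}^X$ have VC dimension at most $d$. Then
\[
T\bigl(G(\cH_1,\ldots,\cH_k)\bigr)\le\Bigl(\prod_{i=1}^k\bigl(2T(\cH_i)+1\bigr)\Bigr)^{O(d\log 2k)}.
\]
Conversely, let $k,d\ge2$ and $t\ge2^{16}d$. Each of the following is attained by some classes with $\VC(\cH_i)\le d$ and $T(\cH_i)\le t$:
\begin{enumerate}
\item $T(\cH_1\vee\cdots\vee\cH_k)\ge(t/d)^{\Omega(kd)}$;
\item $T(G(\cH_1,\ldots,\cH_k))\ge(t/d)^{\Omega(d)}$, for any given $G$ that depends on at least two variables.
\end{enumerate}
\end{theorem}

Suppose that also $t\ge d^{1.01}$. Then the answer to Question~\ref{q:main} is $t^{\Theta(d)}$ for every fixed rule that depends on at least two variables, with constants depending only on $k$. For growing $k$, the worst case over $G$ lies between $t^{\Omega(kd)}$ and $t^{O(kd\log k)}$. The theorem also shows that any two classes exhibiting the exponential blow-up of~\cite{ABMS} must include one of VC dimension $\Omega(t/\log t)$.

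Two gaps remain. One is the factor $\log k$ in the exponent, which also appears in~\cite{GGKM}. The other is the difference between the bases $t$ and $t/d$, which matters only when $t=d^{1+o(1)}$.

\medskip
The upper bound is a special case of a Ramsey theorem. Let $V$ be a nonempty finite set. For each \emph{color} $i\in[k]$, fix a matrix $M_i:V\times V\to\{0,1\}$ and two bits $a_i,b_i$. For distinct $p,q\in V$ write
\[
p\to_i q\quad\text{if}\quad M_i(p,q)=a_i\ \text{ and }\ M_i(q,p)=b_i.
\]
An \emph{$i$-chain} is a sequence of distinct elements $v_1,\ldots,v_m$ with $v_r\to_i v_s$ for all $r<s$. Let $\omega_i\ge1$ be the largest length of an $i$-chain.

\begin{theorem}[A Ramsey Theorem for VC Classes]\label{thm:ramsey}
Suppose that for every $i$ the rows $\{M_i(p,\cdot):p\in V\}$ form a class of VC dimension at most $d$. Suppose also that for all distinct $p,q\in V$ there is a color $i$ with $p\to_i q$ or $q\to_i p$. Then
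\[
|V|\le(\omega_1\omega_2\cdots\omega_k)^{O(d\log 2k)}.
\]
\end{theorem}

No assumption is made on the columns. This is what keeps the dual VC dimension out of Theorem~\ref{thm:closure}.

\begin{corollary}[The Erd\H{o}s--Hajnal Exponent]\label{cor:eh}
Every $n$-vertex graph of VC dimension at most $d$ has a clique or an independent set of size $n^{\Omega(1/d)}$. Every $n$-vertex tournament whose out-neighborhoods have VC dimension at most $d$ has a transitive subtournament of size $n^{\Omega(1/d)}$.
\end{corollary}

For graphs, take both $M_1$ and $M_2$ to be the adjacency matrix, with $(a_1,b_1)=(1,1)$ and $(a_2,b_2)=(0,0)$. For tournaments, take the adjacency matrix with $(a_1,b_1)=(1,0)$. Together with the random graphs of~\cite{FPS}, the corollary shows that the best exponent in the theorem of~\cite{NSS} is $c(d)=\Theta(1/d)$. Our proof does not use that theorem.

\subsection{Technical Overview}

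\subsubsection{Long Chains from a Partition Tree}
Every subset of $V$ contains two large sets $A,B$ such that $p\to_i q$ for \emph{most} $(p,q)\in A\times B$, for some color $i$. This is a weak form of the regularity lemma for VC classes~\cite{AFN,LS}. As in~\cite{EH,FPS}, we would like to find chains in $A$ and in $B$ recursively and concatenate them. The exceptional pairs are the obstacle. To avoid them in a chain of length $2^L$, the direct approach needs an error rate of $2^{-\Omega(L)}$. That costs a factor $2^{O(dL)}$ at each of the $L$ levels, and so gives a quasi-polynomial bound.

We instead start with a constant error rate and improve it as the recursion proceeds. We arrange that two rows which are still together $j$ levels below $A$ differ on at most a $\theta^j$ fraction of $B$, for a small constant $\theta$. A binary tree has only about $2^j$ branchings at that depth. Summing over $j$, as in Dudley's chaining method, shows that all the rows eventually chosen in $A$ are unanimous on most of $B$, however many of them there are. A random thinning then removes the remaining errors.

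\subsubsection{Delayed Queries}
To make rows close on $B$, we split them according to their values on an $\eps$-net for $B$. We must show that these splits do not break $V$ into singletons too quickly. The nets are chosen adaptively, and the usual counting bounds for adaptive queries involve the Littlestone dimension. Applying the Sauer--Shelah--Perles Lemma to each net separately is also too weak for a polynomial bound.

The key point is that the large nets are known long before they are needed. The net of accuracy $\theta^j$ is determined by $B$, but it is used only about $j$ levels later. We prove that if a batch of $d\cdot2^{O(j)}$ queries has to wait $j$ rounds for its answers, on a dyadic schedule, then $L$ rounds have only $2^{O(dL)}$ possible outcomes. The reason is that if the functions consistent with the answers received during the wait still shatter $a$ points of the batch, then those answers had only $d-a$ dimensions available to them. A related reduction of dimension, by one vertex at a time, appears in~\cite{NSS}.

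Finally, each color follows its own schedule, which advances only when that color is used. This keeps the exponent nearly linear in $k$.

\section{Preliminaries}\label{sec:prelim}

A family of boolean functions, possibly partial, \emph{shatters} a set $B$ if every function $B\to\{0,1\}$ is a restriction of one of its members. Its VC dimension is the largest size of a shattered set. The next two lemmas concern total functions.

\begin{lemma}[Sauer--Shelah--Perles~\cite{Sauer}, in the form of Pajor~\cite{Pajor}]\label{lem:pajor}
If $Q$ is finite, then every $Y\subseteq\{0,1\}^Q$ shatters at least $|Y|$ subsets of $Q$. In particular, if $\VC(Y)\le d$ and $m\ge\max(|Q|,d)$, then $|Y|\le(em/d)^d$.
\end{lemma}

The second lemma is a weak form of the $\eps$-net theorem, applied to the class $\{h\oplus h':h,h'\in\cH\}$, whose VC dimension is $O(d)$.

\begin{lemma}[Nets~\cite{HW}]\label{lem:net}
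There is a constant $C_0\ge1$ with the following property. Let $\cH\subseteq\{0,1\}^X$ have VC dimension at most $d$, let $B\subseteq X$ be finite, and let $0<\eps\le1/2$. Then there is $N\subseteq B$ with $|N|\le C_0d/\eps^2$ such that any two functions in $\cH$ that agree on $N$ differ on at most $\eps|B|$ points of $B$.
\end{lemma}

We call $N$ an \emph{$\eps$-net for $B$} with respect to $\cH$.

\section{A Sauer--Shelah--Perles Lemma for Delayed Queries}\label{sec:delay}

A \emph{dyadic interval} is a set $\{a2^j+1,\ldots,(a+1)2^j\}$ with integers $a,j\ge0$. Any two dyadic intervals are nested or disjoint.

\begin{definition}[Delayed Strategy]
Let $\kappa\ge1$. A \emph{$(d,\kappa)$-delayed strategy} queries an unknown function $h:X\to\{0,1\}$ in rounds $c=1,2,\ldots$. Round $c$ has two steps.
\begin{enumerate}
\item For every dyadic interval $J$ with $\min J=c$, the strategy announces a set $Q_J\subseteq X$ with $|Q_J|\le d\kappa^{|J|}$. This set is a deterministic function of the answers received in earlier rounds.
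\item For every dyadic interval $J$ with $\max J=c$, the strategy receives the answer $h|_{Q_J}$.
\end{enumerate}
\end{definition}

\begin{lemma}[Counting Delayed Answers]\label{lem:delay}
Fix a $(d,\kappa)$-delayed strategy and a class $\cH$ with $\VC(\cH)\le d$. For every $c\ge0$, the functions in $\cH$ produce at most $(8\kappa)^{2dc}$ different sequences of answers in the first $c$ rounds.
\end{lemma}

\begin{proof}
Fix a dyadic interval $J$ and a \emph{history}, by which we mean the answers of all rounds before $J$. The \emph{$J$-record} of a function $h$ that produces this history is the list of answers $h|_{Q_I}$ over all dyadic $I\subseteq J$. A dyadic interval that ends in $J$ before $\max J$ is contained in $J$. Hence the history and the record determine all the sets $Q_I$ with $I\subseteq J$, and we can view the record as a partial function on $X$, namely the restriction of $h$ to their union.

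We prove by induction on $|J|$ that for every history and every family $\cR$ of $J$-records of VC dimension at most $w$,
\begin{equation}\label{eq:records}
|\cR|\le e^{d(2|J|-1)}\,\kappa^{w|J|}.
\end{equation}

The set $Q_J$ is determined by the history. Write each record as $(\tau,y)$, where $y\in\{0,1\}^{Q_J}$ is the answer for $J$ and $\tau$ lists the answers for the proper dyadic subintervals of $J$. Let $Y_\tau=\{y:(\tau,y)\in\cR\}$. For $A\subseteq Q_J$, let $\cR_A$ be the set of all $\tau$ such that $Y_\tau$ shatters $A$. By Lemma~\ref{lem:pajor},
\begin{equation}\label{eq:switch}
|\cR|=\sum_\tau|Y_\tau|\le\sum_{A\subseteq Q_J}|\cR_A|.
\end{equation}

Suppose that $\cR_A$ shatters a set $B$. Given $f:B\to\{0,1\}$ and $g:A\to\{0,1\}$, choose $\tau\in\cR_A$ that extends $f$, and then $y\in Y_\tau$ that extends $g$. The record $(\tau,y)\in\cR$ extends both $f$ and $g$. Since $f$ and $g$ are arbitrary and a record is a restriction of a single function, $A$ and $B$ are disjoint and $\cR$ shatters $A\cup B$. Thus, if $\cR_A$ is nonempty, then $|A|\le w$ and $\cR_A$ has VC dimension at most $w-|A|$.

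We deduce that
\begin{equation}\label{eq:RA}
|\cR_A|\le e^{d(2|J|-2)}\,\kappa^{(w-|A|)|J|}.
\end{equation}
We may assume that $\cR_A$ is nonempty. If $|J|=1$, then $\tau$ is the empty list, so $|\cR_A|=1$ and \eqref{eq:RA} holds. Otherwise, let $J'$ and $J''$ be the two halves of $J$. Then $\tau=(\tau',\tau'')$, where $\tau'$ is a $J'$-record for the given history and $\tau''$ is a $J''$-record for the history extended by $\tau'$. Replacing partial functions by restrictions of them cannot increase the VC dimension. Hence the family of all $\tau'$ that occur in $\cR_A$ has VC dimension at most $w-|A|$, and so does the family of all $\tau''$ that occur with any fixed $\tau'$. By induction, each of these families has size at most $e^{d(|J|-1)}\kappa^{(w-|A|)|J|/2}$. Multiplying gives~\eqref{eq:RA}.

Now \eqref{eq:records} follows from \eqref{eq:switch} and \eqref{eq:RA}, because
\[
\sum_{A\subseteq Q_J}\kappa^{-|A||J|}=\bigl(1+\kappa^{-|J|}\bigr)^{|Q_J|}\le e^d.
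\]

The lemma is trivial for $c=0$. For $c\ge1$, take $J=\{1,\ldots,2^j\}$ with $c\le2^j<2c$. The $J$-records of the functions in $\cH$ have VC dimension at most $d$, and they determine the answers of the first $c$ rounds. By~\eqref{eq:records}, there are at most $(e^2\kappa)^{d|J|}\le(8\kappa)^{2dc}$ of them.
\end{proof}

\section{Ramsey Bounds for VC Classes}\label{sec:ramsey}

In this section we prove Theorem~\ref{thm:ramsey}. We assume its hypotheses and that $n=|V|\ge2$, since the case $n=1$ is trivial. Set
\[
\theta=1/30\qquad\text{and}\qquad\kappa=4C_0\theta^{-8}.
\]
We build a tree of partitions of $V$, show that it is deep, and then extract long chains from it.

\subsection{Nearly Homogeneous Pairs}

An \emph{$i$-pair} is an ordered pair $(A,B)$ of disjoint nonempty subsets of $V$ such that $|A|=|B|$, and $p\to_i q$ holds for all but at most a $\theta$ fraction of $(p,q)\in A\times B$.

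\begin{lemma}\label{lem:pair}
There is $\delta\ge(2k)^{-O(d)}$ such that every $U\subseteq V$ with $|U|\ge2$ contains an $i$-pair $(A,B)$, for some color $i$, with $|A|\ge\delta|U|$.
\end{lemma}

\begin{proof}
Split $U$ into $U_1$ and $U_2$, each of size at least $|U|/3$, and give $U_1\times U_2$ the uniform probability measure. Let $\rho=1/(2k)$. After exchanging $U_1$ and $U_2$ if necessary, there is a color $i$ such that the pairs with $p\to_i q$ have measure at least $\rho$.

Let $\eps=\theta\rho/8$ and $m=(eC_0/\eps^2)^d$. Group the elements of $U_1$ by the values of their rows in $M_i$ on an $\eps$-net for $U_2$. Group the elements of $U_2$ in the same way, using an $\eps$-net for $U_1$. By Lemma~\ref{lem:pajor}, each of $U_1,U_2$ has at most $m$ groups. Fix a representative of each group, and let $p^*$ denote the representative of the group of $p$. Call $(p,q)\in U_1\times U_2$ \emph{exceptional} if
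\[
M_i(p,q)\ne M_i(p^*,q)\quad\text{or}\quad M_i(q,p)\ne M_i(q^*,p).
\]
The exceptional pairs have measure at most $2\eps$.

Within the product of two groups, the pairs with $M_i(p^*,q)=a_i$ and $M_i(q^*,p)=b_i$ form a rectangle. This gives at most $m^2$ disjoint rectangles. A non-exceptional pair lies in one of them if and only if $p\to_i q$, so their total measure is at least $\rho-2\eps$. The rectangles in which more than a $\theta$ fraction of the pairs are exceptional have total measure at most $2\eps/\theta=\rho/4$. The others have total measure at least $\rho/2$, so one of them, $A\times B$, has measure at least $\rho/(2m^2)$.

It follows that $|A|,|B|\ge\delta|U|$ for $\delta=\rho/(6m^2)$. To make the sizes equal, delete from the larger set the elements that lie in the most exceptional pairs of $A\times B$. This does not increase the fraction of exceptional pairs.
\end{proof}

\subsection{The Partition Tree}

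We define a rooted tree whose nodes are labeled by nonempty subsets of $V$, such that the children of each node partition it. There are two kinds of nodes, \emph{cells} and \emph{sides}. The root $V$ is a cell. A cell of size one is a leaf, and we identify it with its element.

\paragraph{The Children of a Cell.}
Let $U$ be a cell with $|U|\ge2$. As long as more than half of $U$ remains, apply Lemma~\ref{lem:pair} to the remaining set and remove the pair that it provides. Each step removes at least $\delta|U|$ elements. We obtain a partition
\[
U=A_1\cup B_1\cup\cdots\cup A_\ell\cup B_\ell\cup R,\qquad \ell\le1/\delta,\quad|R|\le|U|/2.
\]
The nonempty parts, of which there are at most $3/\delta$, are the children of $U$. The \emph{remainder} $R$ is a cell. The sets $A_j$ and $B_j$ are sides. They have the color of their pair, and each is the \emph{partner} of the other. We write $S'$ for the partner of a side $S$.

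\paragraph{The Children of a Side.}
Let $S$ be a side of color $i$, and let $S_1,\ldots,S_c=S$ be the sides of color $i$ on the path from the root to $S$. We call $c$ the \emph{index} of $S$. For every dyadic interval $J$ with $\min J=c$, the side $S$ announces a set $Q_J$. It is the union, over all $s\geq 1$ with $c-4|J|<s\le c$, of a $\theta^{4|J|}$-net for $S_s'$ with respect to the rows of $M_i$. By Lemma~\ref{lem:net},
\begin{equation}\label{eq:size}
|Q_J|\le4|J|\cdot C_0d\,\theta^{-8|J|}\le d\kappa^{|J|}.
\end{equation}
Two elements of $S$ belong to the same child of $S$ if and only if their rows in $M_i$ agree on $Q_J$ for every dyadic $J$ with $\max J=c$. Here $Q_J$ is the set announced by $S_{\min J}$. The children of $S$ are cells.

\medskip
Every child of a cell is a proper subset of it. Hence the tree is finite, and its leaves are the elements of $V$. The next claim is the purpose of the nets.

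\begin{claim}\label{clm:close}
Let $S_s$ and $S_r$ be sides of color $i$ on a common path from the root, with indices $s\le r$. If $p$ and $\tilde p$ lie in the same child of $S_r$, then their rows in $M_i$ differ on at most $\theta^{r-s+1}|S_s'|$ points of $S_s'$.
\end{claim}

\begin{proof}
Let $m=r-s+1$. Any $2^{j+1}-1$ consecutive positive integers contain a dyadic interval of length $2^j$, so $\{s,\ldots,r\}$ contains a dyadic interval $J$ with $4|J|>m$. Then $\min J-4|J|<s\le\min J$, so $Q_J$ contains a $\theta^{4|J|}$-net for $S_s'$. The two elements lie in the same child of $S_{\max J}$, so their rows agree on this net. Finally, $\theta^{4|J|}\le\theta^m$.
\end{proof}

For $v\in V$, let $D(v)$ be the number of non-leaf cells on the path to $v$, and let $c_i(v)$ be the number of sides of color $i$ on that path. Let $\overline D$ and $\overline c_i$ be their averages over $v\in V$. In every non-leaf cell at least half of the elements go to a side. Summing over these cells gives
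\begin{equation}\label{eq:active}
\overline D\le2\sum_{i=1}^k\overline c_i.
\end{equation}

\subsection{The Tree Is Deep}

\begin{lemma}\label{lem:deep}
Let $\Lambda=(k+2)(3/\delta)(8\kappa)^{2d}$, so that $\Lambda\le(2k)^{O(d)}$. For every integer $L\ge0$, at most $\Lambda^L$ elements $v$ satisfy $D(v)\le L$. Consequently, $n\le\Lambda^{3\overline D}$.
\end{lemma}

\begin{proof}
At each non-leaf cell, the path to $v$ continues either to the remainder or to a side of one of the $k$ colors. This gives a word of length $D(v)$ over $k+1$ symbols, and there are at most $(k+2)^L$ such words of length at most $L$. Fix one of them, and let $W$ be the set of leaves that have this word. On $W$, each $c_i(v)$ takes a constant value $c_i$, and $\sum_ic_i\le L$.

Assign the non-leaf cells to player $0$ and the sides of color $i$ to player $i$. An \emph{$i$-pruning} keeps all children of the nodes of player $i$, and exactly one child of every other internal node. Let $N_i$ be the largest number of leaves of $W$ that are reachable from the root in an $i$-pruning. We claim that
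\begin{equation}\label{eq:product}
|W|\le N_0N_1\cdots N_k.
\end{equation}
The proof is the usual one for cliques and independent sets in cographs. Define $N_i(z)$ in the same way for the subtree rooted at a node $z$. At a leaf $z$, all these numbers equal $1$ if $z\in W$ and $0$ otherwise. If $z$ belongs to player $i$, then $N_i(z)$ is the sum of $N_i(y)$ over the children $y$ of $z$, while for $j\ne i$ the number $N_j(z)$ is the maximum of $N_j(y)$. Hence $\sum_y\prod_jN_j(y)\le\prod_jN_j(z)$, and \eqref{eq:product} follows by induction.

A $0$-pruning branches only at cells, so $N_0\le(3/\delta)^L$.

Now fix $i\ge1$ and an $i$-pruning. It defines a strategy for querying an unknown row of $M_i$. In each round, walk down the pruned tree to the next side of color $i$, announce the sets of that side, and move to the child that matches the answers received. If the walk reaches a leaf, or if no child matches, announce only empty sets from then on. The walk is determined by the answers, so by~\eqref{eq:size} this is a $(d,\kappa)$-delayed strategy.

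If $v$ is a reachable leaf, then the row of $v$ leads the walk along the path to $v$. The paths to two reachable leaves of $W$ separate at a side of color $i$ and index at most $c_i$. Their rows therefore give different answers within the first $c_i$ rounds, and Lemma~\ref{lem:delay} yields $N_i\le(8\kappa)^{2dc_i}$.

By~\eqref{eq:product}, $|W|\le(3/\delta)^L(8\kappa)^{2dL}$. Summing over the words proves the first assertion. By Markov's inequality, at least $n/2$ elements satisfy $D(v)\le2\overline D$. Since $\overline D\ge1$ and $\Lambda\ge2$, we get $n\le2\Lambda^{2\overline D}\le\Lambda^{3\overline D}$.
\end{proof}

\subsection{A Deep Tree Contains Long Chains}

\begin{lemma}\label{lem:chains}
For every color $i$ we have $\omega_i\ge e^{\overline c_i/3}$.
\end{lemma}

\begin{proof}
Fix $i$. We sample a subtree that branches only at $i$-pairs, and then thin its leaves to a chain.

\paragraph{Sampling a Subtree.}
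Retain the root and proceed downward, making all choices independently.
\begin{itemize}
\item At a retained non-leaf cell, choose one of the sets $A_1\cup B_1,\ldots,A_\ell\cup B_\ell,R$ with probability proportional to its size. If $R$ is chosen, retain it. If a pair of color $i$ is chosen, retain both of its sides. If a pair of another color is chosen, retain one of its sides, selected by a fair coin.
\item At a retained side, retain one child, chosen with probability proportional to its size.
\end{itemize}
The two sides of a pair have equal size. So, given that a node $Z$ is retained, a child $Y$ of $Z$ is retained with probability $2|Y|/|Z|$ if it is a side of color $i$, and with probability $|Y|/|Z|$ otherwise. Therefore
\begin{equation}\label{eq:retained}
\Pr[v\text{ is retained}]=2^{c_i(v)}/n.
\end{equation}

\paragraph{Bounding the Errors.}
Let $S$ be a side of color $i$. Its \emph{intended value} is $a_i$ if it is the first side of its pair and $b_i$ if it is the second. We say that $S$ \emph{spoils} $v\in S'$ if some retained leaf $p\in S$ has $M_i(p,v)$ different from the intended value. Let $\pi(S,v)$ be the probability of this event, conditioned on $S$ being retained. We claim that
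\begin{equation}\label{eq:spoil}
\sum_{v\in S'}\pi(S,v)\le|S'|/10.
\end{equation}

Condition on $S$ being retained, and let $s$ be its index. For each $j\ge1$, there are at most $2^{j-1}$ retained $i$-pairs below $S$ whose sides have index $s+j$. For each of them, pick one retained leaf from each side and link the two leaves. They lie in the same child of a side of color $i$ and index $s+j-1$. By Claim~\ref{clm:close}, their rows differ on at most $\theta^j|S'|$ points of $S'$.

There is a link across every branching of the retained subtree below $S$, so the links connect all the retained leaves in $S$. Consequently, the rows of these leaves are unanimous on all but at most
\[
\sum_{j\ge1}2^{j-1}\theta^j|S'|\le2\theta|S'|
\]
points of $S'$.

Next, walk down the retained subtree from $S$, tossing a fair coin at each branching. Over the choice of both the subtree and the coins, the leaf $p$ that we reach is uniformly distributed in $S$. By the definition of an $i$-pair, the expected number of $v\in S'$ for which $M_i(p,v)$ is not the intended value is at most $\theta|S'|$. A spoiled point is either such a point or a point where the retained rows are not unanimous. Since $3\theta=1/10$, this proves~\eqref{eq:spoil}.

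For a retained leaf $v$, let $\beta(v)$ be the number of sides that spoil it, and put $\mu(v)=\E[\beta(v)\mid v\text{ is retained}]$. If $v\in S'$ is retained, then so is $S$, and this conditioning does not affect the choices below $S$. Thus $\mu(v)$ is the sum of $\pi(S,v)$ over the sides $S$ of color $i$ with $v\in S'$. Summing~\eqref{eq:spoil} over all sides of color $i$ gives
\begin{equation}\label{eq:mu}
\frac1n\sum_{v\in V}\mu(v)\le\frac{\overline c_i}{10}.
\end{equation}

\paragraph{Thinning.}
Mark each retained $i$-pair $(A,B)$ independently. The mark is ``both'' with probability $3/4$, it is $A$ with probability $1/8$, and it is $B$ with probability $1/8$. A retained leaf $v$ \emph{survives} if at each of the $c_i(v)$ pairs of color $i$ on its path, one of the following holds:
\begin{itemize}
\item the mark is the side that contains $v$; or
\item the mark is ``both'', and the other side does not spoil $v$.
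\end{itemize}

Consider two survivors. Their paths separate at an $i$-pair $(A,B)$, and we name them so that $p\in A$ and $q\in B$. As both survive, the mark of this pair is ``both''. So $A$ does not spoil $q$ and $B$ does not spoil $p$, which gives $M_i(p,q)=a_i$ and $M_i(q,p)=b_i$. Hence the survivors form an $i$-chain when they are listed with the first side of every pair before the second.

Given the subtree, a retained leaf $v$ survives with probability $(7/8)^{c_i(v)-\beta(v)}(1/8)^{\beta(v)}$. The number $\omega_i$ is at least the expected number of survivors. By \eqref{eq:retained}, Jensen's inequality, and \eqref{eq:mu},
\begin{align*}
\omega_i&\ge\frac1n\sum_{v\in V}(7/4)^{c_i(v)}\,\E\bigl[7^{-\beta(v)}\bigm|v\text{ is retained}\bigr]\\
&\ge\frac1n\sum_{v\in V}(7/4)^{c_i(v)}\,7^{-\mu(v)}
\ \ge\ \exp\Bigl(\overline c_i\Bigl(\ln\frac74-\frac{\ln7}{10}\Bigr)\Bigr)\ \ge\ e^{\overline c_i/3}.\qedhere
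\end{align*}
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ramsey}.}
By Lemma~\ref{lem:deep}, inequality~\eqref{eq:active}, and Lemma~\ref{lem:chains},
\[
\ln n\le3\overline D\ln\Lambda\le6\ln\Lambda\cdot\sum_{i=1}^k\overline c_i\le18\ln\Lambda\cdot\sum_{i=1}^k\ln\omega_i.
\]
The theorem follows, since $\ln\Lambda=O(d\log2k)$.\qed

\section{Closure of the Threshold Dimension}\label{sec:closure}

In this section we prove Theorem~\ref{thm:closure}.

\subsection{Upper Bound}

The reduction to a Ramsey problem follows~\cite{ABMS,GGKM}. Suppose that $G(\cH_1,\ldots,\cH_k)$ threshold-shatters $x_1,\ldots,x_n$. Choose $h_{p,i}\in\cH_i$ such that
\[
G\bigl(h_{p,1}(x_q),\ldots,h_{p,k}(x_q)\bigr)=1\iff p\le q.
\]
Let $V=[n]$, $M_i(p,q)=h_{p,i}(x_q)$, and $(a_i,b_i)=(1,0)$. The rows of $M_i$ have VC dimension at most $d$. For $p\ne q$, the rule $G$ takes different values on the vectors $(M_i(p,q))_{i\le k}$ and $(M_i(q,p))_{i\le k}$. These vectors therefore differ in some coordinate $i$, and then $p\to_i q$ or $q\to_i p$. So Theorem~\ref{thm:ramsey} applies.

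If $v_1,\ldots,v_{2m}$ is an $i$-chain, then $h_{v_{2r-1},i}(x_{v_{2s}})=1$ exactly when $r\le s$, and so $m\le T(\cH_i)$. Thus $\omega_i\le2T(\cH_i)+1$, and the upper bound follows.\qed

\subsection{Lower Bound}

We use a biased version of the random splitting of~\cite{ABMS}. One part is sparse, which keeps the VC dimension of both parts small, as in the random graphs of~\cite{FPS}. The dependence on $k$ comes from a lexicographic product, as in~\cite{GGKM}.

\paragraph{The Construction.}
Set
\[
r=\lfloor d/2\rfloor,\qquad u=\lfloor\sqrt{t/d}\rfloor\ge256,\qquad s=ru^2,\qquad N=\lfloor u^{r/4}\rfloor\ge4.
\]
Then $2r\le d$, $2s\le t$, and $N\ge(t/d)^{\Omega(d)}$.

Color each pair $(a,b)$ with $1\le a<b\le N$ independently, red with probability $1/u$ and blue otherwise. Pairs with $a\ge b$ have no color. An \emph{$\ell\times\ell$ rectangle} is a product of two $\ell$-element subsets of $[N]$. The expected numbers of all-red $r\times r$ rectangles and of all-blue $s\times s$ rectangles are at most
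\[
N^{2r}u^{-r^2}\le u^{-r^2/2}<\tfrac12
\qquad\text{and}\qquad
N^{2s}e^{-s^2/u}\le e^{sr(\frac12\ln u-u)}<\tfrac12,
\]
respectively. Fix a coloring that has neither.

Let $m=\lfloor k/2\rfloor$ and $X=[N]^m$. For $a\in X$, $j\in[m]$, and a color $\gamma$, define $h_{a,j,\gamma}(x)=1$ if $a$ and $x$ agree in their first $j-1$ coordinates and $(a_j,x_j)$ has color $\gamma$, and $h_{a,j,\gamma}(x)=0$ otherwise. Our $2m$ classes are
\[
\cH_{j,\gamma}=\{h_{a,j,\gamma}:a\in X\}.
\]
If $k$ is odd, we add the class that contains only the zero function.

For a fixed $a$, the OR of $h_{a,j,\gamma}$ over all $j$ and $\gamma$ is the indicator of the points that come after $a$ in lexicographic order. So the OR of the classes has threshold dimension at least $N^m-1\ge(t/d)^{\Omega(kd)}$.

It remains to bound the dimensions of a class $\cH_{j,\gamma}$. Call the first $j-1$ coordinates of $a$ or $x$ its \emph{prefix}, and the $j$th coordinate its \emph{digit}. The value $h_{a,j,\gamma}(x)$ depends only on the two prefixes and the two digits.

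\paragraph{The Threshold Dimension.}
Suppose that $h_1,\ldots,h_{2s}\in\cH_{j,\gamma}$ threshold-shatter $x^1,\ldots,x^{2s}$. The function $h_1$ equals $1$ on all the points, and all the functions equal $1$ on $x^{2s}$. Hence all the functions and points have the same prefix. The rows of a threshold matrix are distinct, and so are its columns, so the functions have distinct digits and so do the points. The digits of $h_1,\ldots,h_s$ and of $x^{s+1},\ldots,x^{2s}$ then form an $s\times s$ rectangle of color $\gamma$. Since $s\ge r$, this is impossible for either color. Thus $T(\cH_{j,\gamma})\le2s-1\le t-1$.

\paragraph{The VC Dimension.}
Suppose that $\cH_{j,\gamma}$ shatters $2r+1$ points. Some function equals $1$ on all of them, so they have a common prefix, and therefore distinct digits. Let $x^0$ be the point with the smallest digit. A function that equals $1$ on $x^0$ has the same prefix and a smaller digit. Its digit therefore forms a colored pair with the digit of each of the other $2r$ points, and its value at the point determines the color of that pair.

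Fix $r$ of these $2r$ points. There are $2^r\ge r$ labelings that give $x^0$ the value $1$ and make all $r$ corresponding pairs red. The functions that realize them have distinct digits. This yields an all-red $r\times r$ rectangle, a contradiction. Thus $\VC(\cH_{j,\gamma})\le2r\le d$, which proves item~1.

\paragraph{Other Rules.}
Let $G$ depend on at least two variables. An affine function with two nonzero coefficients takes at least three values on the cube, so the real multilinear polynomial of $G$ has a monomial of degree at least two. Suppose that it contains $y_1y_2$. The coefficient of $y_1y_2$ is a nonzero multilinear polynomial in the remaining variables, so it is nonzero under some boolean assignment to them. We fix this assignment by using classes that consist of one constant function.

The restricted rule depends on both $y_1$ and $y_2$, so it is OR or XOR up to negations of the inputs and the output. Use the construction above with $m=1$. For each $a$, the red and blue functions have disjoint supports, so their XOR equals their OR. Negating all functions of a class preserves its VC dimension. It changes its threshold dimension by at most one, as one sees by reversing the order and dropping one function and one point. So, after the required negations, the classes still have VC dimension at most $d$ and threshold dimension at most $t$. Their aggregation has threshold dimension at least $N-2\ge(t/d)^{\Omega(d)}$, which proves item~2.\qed

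\end{document}
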